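\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Links}{\mathcal L}
\newcommand{\Ball}{\mathcal B}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A short proof of asymptotic normality\\ for the microPURC estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof that the microPURC estimator of Fosgerau, Nielsen, Rasmussen and Yao is consistent and asymptotically normal, and that its sandwich variance estimator is consistent. The assumptions are theirs. The scalar mean value theorem, applied link by link, yields one inequality for the map that defines the estimator. This inequality gives the existence of a fixed point, its limit distribution, and the almost quadratic convergence of the iterations. We use no implicit function theorem, uniform law of large numbers, or general theorem on extremum estimators.
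\end{abstract}

\section{Introduction}

This paper simplifies the asymptotic theory of the microPURC estimator, which \citet{FNRY}, henceforth FNRY, introduced to fit the perturbed utility route choice (PURC) model to individual trips. The estimator is a fixed point of a sample map $\Phi_N$, chosen among the fixed points to minimize the residual variance. The main result of FNRY, their Theorem~3, is that it is consistent and asymptotically normal, with a variance that can be estimated consistently. We prove this result in full, and obtain their Theorem~2, on convergence of the algorithm, along the way.

The original proof has several stages. It uses the implicit function theorem to differentiate the optimal flow three times. It invokes uniform laws of large numbers for $\Phi_N$ and its first two derivatives. It then introduces an auxiliary estimator that minimizes $\norm{\beta-\Phi_N(\beta)}^2$, and verifies for it the conditions of Theorems~2.1 and~3.1 of \citet{NM}. Finally, it shows that the auxiliary estimator is a fixed point and, by another uniform law, that this fixed point is the one selected.

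We work instead with differences. Subtracting the traveler's projected first-order conditions at two parameters near the true value $\beta_0$ gives
\begin{equation}\label{eq:intro}
PZ(\beta-\beta')=-P\bigl(\nabla F(x_\beta)-\nabla F(x_{\beta'})\bigr),
\end{equation}
where $P$ is a projection, $Z$ holds the link attributes, $F$ is the perturbation function, and $x_\beta$ is the optimal flow. We read this identity in two ways. First, flows lie between zero and one, so the right side is bounded, and hence $PZ$ is a bounded random matrix. This removes every question of integrability near $\beta_0$. Second, $F$ is a sum over links, so the scalar mean value theorem turns \eqref{eq:intro} into an exact linear equation for $x_\beta-x_{\beta'}$. Solving it leads to
\[
\norm{\Phi_N(\beta)-\Phi_N(\beta')}\le
\bigl(\delta_N+C\norm{\beta-\beta_0}+C\norm{\beta'-\beta_0}\bigr)\norm{\beta-\beta'},
\]
where $\delta_N$ is the size of a single average of bounded variables with mean zero. Thus $\Phi_N$ is a contraction near $\beta_0$, and its fixed point lies within $O_p(N^{-1})$ of $\Phi_N(\beta_0)$. The latter is an ordinary least squares coefficient, so it is asymptotically normal. A short compactness argument excludes distant fixed points.

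\subsection{Literature review}

\paragraph{The PURC model} The model is due to \citet{FPR}. \citet{FNPRY} compute the Jacobian of the optimal flow, and our Eq.~\eqref{eq:secant} is a finite-difference version of that computation. \citet{LYL} study a different, convex estimator for perturbed utility models. For microPURC itself, the only earlier proof we know is that of FNRY. We retain three of their ideas: the cancellation that makes the population map flat at $\beta_0$, the decomposition of the residual variance, and the use of a contraction to locate a fixed point and to show that the line search takes full steps. Everything we need from these ideas is proved below.

\paragraph{Iterative estimators} Flatness at $\beta_0$ is an instance of the zero Jacobian property of \citet{AM}. \citet{KS} and \citet{DB} use that property to obtain almost quadratic convergence in dynamic choice models. The strategy of deriving the asymptotics of an iterative estimator from a sample contraction appears in \citet{DS}. Our treatment of distant fixed points is the consistency argument of \citet{Wald}; see also \citet[Section~5.2.1]{vdV}. What we add is the direct derivation of the contraction inequality from \eqref{eq:intro}.

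\subsection{Layout}

Section~\ref{sec:setup} describes the model, Section~\ref{sec:estimation} defines the estimator and states the results, and Section~\ref{sec:conclusion} comments on the assumptions. The lemmas and theorems are proved in the Appendix.

\section{Model setup}\label{sec:setup}

A finite directed network has links $e\in\Links$ and node-link incidence matrix $A$. The column of a link has $-1$ at its start node and $1$ at its end node. A trip is a triple $(y,Z,b)$. The vector $y\in\{0,1\}^\Links$ marks the links used, $Z\in\R^{\Links\times K}$ holds link attributes, and $b$ equals $-1$ at the origin, $1$ at the destination and $0$ elsewhere. A flow $x\in\R_+^\Links$ is feasible if $Ax=b$, and link $e$ is active if $x_e>0$.

The perturbation function is $F(x)=\sum_eF_e(x_e)$, where $F_e(0)=F_e'(0)=0$ and $F_e''>0$ on $[0,\infty)$. At link costs $c$, the optimal flow is
\[
\hat x(c,b)=\argmin\bigl\{c^\top x+F(x): x\in\R_+^\Links,\ Ax=b\bigr\}.
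\]
By strict convexity there is at most one minimizer. Costs are linear in a parameter $\beta\in\R^K$, and we write $x_\beta=\hat x(Z\beta,b)$. Norms are Euclidean for vectors and operator norms for matrices.

\subsection{Optimizing behavior}\label{sec:behavior}

We need two standard facts about $\hat x=\hat x(c,b)$. Write $\hat P(x)$ for the orthogonal projection onto $\{h: Ah=0,\ h_e=0\text{ whenever }x_e=0\}$. If $h$ is in the range of $\hat P(\hat x)$, then $\hat x+th$ is feasible for small $t$ of either sign, so the objective has zero derivative along $h$. This gives the projected first-order condition
\begin{equation}\label{eq:foc}
\hat P(\hat x)\bigl(c+\nabla F(\hat x)\bigr)=0 .
\end{equation}

Second, if all costs are positive, the active links of $\hat x$ contain no directed cycle, since reducing the flow around one would lower the objective. Any feasible flow without an active directed cycle lies in the cube $U=[0,1]^\Links$. Indeed, order the nodes so that all active links point forward. Each active link then leaves an initial segment of the order. No active link enters that segment, and its net outflow is at most one.

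\section{Estimation}\label{sec:estimation}

The following restates Assumption~1 of FNRY and is maintained throughout. We abbreviate $x_0=x_{\beta_0}$, $P=\hat P(x_0)$ and $W=PZ$.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[a)] The trips $(y^n,Z^n,b^n)$, $n=1,2,\dots$, are independent copies of $(y,Z,b)$.
\item[b)] Exactly one $\beta_0$ satisfies $\E[y\mid Z,b]=x_{\beta_0}$ with all entries of $Z\beta_0$ positive. It is interior to a compact set $\Theta\subset\R^K$.
\item[c)] $F$ has four continuous derivatives on $\R_+^\Links$.
\item[d)] $\E\norm{Z}^2<\infty$, and $H=\E[Z^\top PZ]=\E[W^\top W]$ is nonsingular.
\item[e)] For some open neighborhood $\Ball_0$ of $\beta_0$, almost surely all the flows $x_\beta$ with $\beta\in\Ball_0$ have the same active links.
\end{itemize}
\end{assumption}

Let $\E_N$ denote the average over the first $N$ trips. For each trip, put
\[
\psi(x)=\nabla F(x)+\nabla^2F(x)(y-x),\qquad \ell_\beta=\norm{y-x_\beta}^2 .
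\]
The residual variance is $RV(\beta)=\E[\ell_\beta]$, with sample version $RV_N(\beta)=\E_N[\ell_\beta]$. The iterative map and the microPURC estimator are
\begin{align}
\Phi_N(\beta)&\in\argmin_{\beta'}\ \E_N\bigl[\norm{\hat P(x_\beta)(Z\beta'+\psi(x_\beta))}^2\bigr],\label{eq:Phi}\\
\tilde\beta&\in\argmin\bigl\{RV_N(\beta):\beta\in\Theta,\ \Phi_N(\beta)=\beta\bigr\}.\label{eq:est}
\end{align}
The minimization runs over $\Theta$, as FNRY specify in the proof of their Theorem~3. Ties, and samples with no fixed point, may be handled by any measurable rule. Outside $\Ball_0$, negative costs might leave the traveler's problem without a solution, in which case we set $\ell_\beta=\infty$.

Define the score of a trip, and the associated sample quantities, by
\[
g_\beta=Z^\top\hat P(x_\beta)\nabla^2F(x_\beta)(y-x_\beta),\qquad
H_N=\E_N[W^\top W],\qquad
\Delta_N=-H_N^{-1}\E_N[g_0],
\]
where $g_0=g_{\beta_0}$, and $\Delta_N=0$ if $H_N$ is singular. Fix a closed ball $\Ball\subset\Ball_0\cap\Theta$ centered at $\beta_0$; all balls have positive radius. A statement holds \emph{eventually} if, almost surely, it holds for all large $N$. It then also holds with probability approaching one.

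The first lemma contains all that we need to know about $\Phi_N$.

\begin{lemma}\label{lem:map}
There are a constant $C>0$ and random variables $\delta_N\ge0$ such that, eventually, $\Phi_N(\beta_0)=\beta_0+\Delta_N$ and
\begin{equation}\label{eq:key}
\norm{\Phi_N(\beta)-\Phi_N(\beta')}\le
\bigl(\delta_N+C\norm{\beta-\beta_0}+C\norm{\beta'-\beta_0}\bigr)\norm{\beta-\beta'}
\end{equation}
for all $\beta,\beta'\in\Ball$. Both $\delta_N$ and $\Delta_N$ tend to zero almost surely and are $O_p(N^{-1/2})$.
\end{lemma}

The second says that parameters away from $\beta_0$ fit the sample worse.

\begin{lemma}\label{lem:RV}
For every closed ball $B$ centered at $\beta_0$, almost surely
\[
\liminf_{N\to\infty}\ \inf_{\beta\in\Theta\setminus B}RV_N(\beta)>RV(\beta_0).
\]
\end{lemma}

\subsection{Convergence and asymptotic normality}

Algorithm~1 of FNRY computes the estimate through the updates
\[
\beta_{(t+1)}=(1-\alpha)\beta_{(t)}+\alpha\,\Phi_N(\beta_{(t)}).
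\]
Its line search tries $\alpha=1$ first. It accepts a step when the gap $\norm{\beta-\Phi_N(\beta)}$ at the new point is at most the largest gap in a window of recent iterates that includes $\beta_{(t)}$. No other feature of the algorithm matters here. Our first theorem contains Theorem~2 of FNRY.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{as}, there are a closed ball $B\subset\Ball$ centered at $\beta_0$ and nonnegative $\epsilon_N=O_p(N^{-1/2})$ such that the following hold eventually.
\begin{enumerate}
\item $\Phi_N$ has exactly one fixed point in $B$. This point is the unique solution $\tilde\beta$ of \eqref{eq:est}, and $\norm{\tilde\beta-\beta_0}\le2\norm{\Delta_N}$.
\item From any start in $B$, the iterates take full steps, converge to $\tilde\beta$, and satisfy
\[
\norm{\beta_{(t+1)}-\tilde\beta}\le C\norm{\beta_{(t)}-\tilde\beta}^2+\epsilon_N\norm{\beta_{(t)}-\tilde\beta}.
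\]
\end{enumerate}
\end{theorem}

The main result follows from part~1 and one more use of \eqref{eq:key}. It is Theorem~3 of FNRY, with almost sure consistency and a rate for the remainder added.

\begin{theorem}\label{thm:normal}
Under Assumption~\ref{as}, $\tilde\beta\to\beta_0$ almost surely, $\tilde\beta-\beta_0=\Delta_N+O_p(N^{-1})$, and
\[
\sqrt N(\tilde\beta-\beta_0)\overset{D}{\to}\mathcal N(0,H^{-1}SH^{-1}),\qquad S=\E[g_0g_0^\top].
\]
Moreover, $\tilde H=\E_N[Z^\top\hat P(x_{\tilde\beta})Z]$ and $\tilde S=\E_N[g_{\tilde\beta}g_{\tilde\beta}^\top]$ converge almost surely to $H$ and $S$. Hence $\tilde H^{-1}\tilde S\tilde H^{-1}$ is consistent for the asymptotic variance.
\end{theorem}

\section{Concluding remarks}\label{sec:conclusion}

The local theory of the microPURC estimator reduces to inequality \eqref{eq:key}. The proofs never use $\E\norm Z^2<\infty$ or the uniqueness clause in Assumption~\ref{as}(b), so both can be dropped. They also show that Assumption~\ref{as}(e) is restrictive, since it forces the projected attributes $PZ$ to be bounded. Allowing active sets to change arbitrarily close to $\beta_0$ would be a useful extension, which neither FNRY nor this paper covers.

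\appendix
\section{Appendix}

We discard the null set on which Assumption~\ref{as}(b) or~(e) fails for some trip. The words ``bounded'' and ``Lipschitz'' always refer to constants that do not depend on the trip. A vector lies \emph{between} $x$ and $x'$ if each of its coordinates lies between the corresponding coordinates of $x$ and $x'$.

\subsection{Index of notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$x_\beta$, $\ell_\beta$, $g_\beta$ & Optimal flow, squared residual and score of a trip\\
$P$, $W=PZ$ & Projection at $\beta_0$ and projected attributes\\
$\psi(x)$ & Linearization of $\nabla F$ at $x$, evaluated at $y$\\
$H_N$, $\Delta_N$ & $\E_N[W^\top W]$ and $-H_N^{-1}\E_N[g_0]$\\
$U$ & The cube $[0,1]^\Links$\\
$B\subset\Ball$ & Closed balls centered at $\beta_0$, inside $\Ball_0\cap\Theta$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Flows on a fixed active set}

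For $u\in U$, let $D(u)=P\nabla^2F(u)P+I-P$. This symmetric matrix has all eigenvalues at least $\min\{1,m\}$, where $m=\min_e\min_{[0,1]}F_e''>0$. Its inverse is therefore bounded. The inverse is also Lipschitz on $U$, because $\nabla^2F$ is Lipschitz there and
\[
D(u)^{-1}-D(u')^{-1}=D(u)^{-1}\bigl(D(u')-D(u)\bigr)D(u')^{-1}.
\]

\begin{lemma}\label{lem:flow}
The matrix $W$ is bounded. For $\beta,\beta'\in\Ball$, the flows $x_\beta,x_{\beta'}$ lie in $U$, and
\begin{equation}\label{eq:secant}
x_\beta-x_{\beta'}=-D(u)^{-1}W(\beta-\beta')
\end{equation}
for some $u$ between them. In particular, $x_\beta$, $\ell_\beta$ and $g_\beta$ are bounded and Lipschitz on $\Ball$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as}(e), both flows have the active links of $x_0$, which contain no directed cycle. By Section~\ref{sec:behavior}, both lie in $U$ and satisfy \eqref{eq:foc} with the same projection $P$. Subtracting,
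\begin{equation}\label{eq:diff}
W(\beta-\beta')=-P\bigl(\nabla F(x_\beta)-\nabla F(x_{\beta'})\bigr).
\end{equation}
Taking $\beta'=\beta_0$ and letting $\beta$ range over $\Ball$ gives $\norm W\le2\max_U\norm{\nabla F}/\operatorname{radius}(\Ball)$.

Put $d=x_\beta-x_{\beta'}$. The mean value theorem for each $F_e'$ gives a vector $u$ between the two flows with $\nabla F(x_\beta)-\nabla F(x_{\beta'})=\nabla^2F(u)d$. Since $Ad=0$ and $d$ vanishes on inactive links, $Pd=d$. The right side of \eqref{eq:diff} is therefore $-D(u)d$, which proves \eqref{eq:secant} and shows that $x_\beta$ is Lipschitz. Finally, $\ell_\beta$ and $g_\beta=W^\top\nabla^2F(x_\beta)(y-x_\beta)$ are bounded Lipschitz functions of $x_\beta\in U$.
\end{proof}

\subsection{Asymptotic theory}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
By the strong law of large numbers $H_N\to H$, so eventually $H_N$ is invertible with $\norm{H_N^{-1}}\le\kappa:=2\norm{H^{-1}}$. For $\beta\in\Ball$, the least squares problem \eqref{eq:Phi} then has the unique solution
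\begin{equation}\label{eq:ols}
\Phi_N(\beta)=-H_N^{-1}\E_N[W^\top\psi(x_\beta)].
\end{equation}
By \eqref{eq:foc}, $W^\top\psi(x_0)=-W^\top W\beta_0+g_0$. Hence $\Phi_N(\beta_0)=\beta_0+\Delta_N$.

Coordinate $e$ of $\psi(x)$ depends only on $x_e$, and its derivative is $F_e'''(x_e)(y_e-x_e)$. So for each trip, the mean value theorem gives a vector $v$ between $x_\beta$ and $x_{\beta'}$ with
\[
\psi(x_\beta)-\psi(x_{\beta'})=R(v)(x_\beta-x_{\beta'}),\qquad
R(v)=\operatorname{diag}\bigl(F_e'''(v_e)(y_e-v_e)\bigr).
\]
Combining this with \eqref{eq:secant} and \eqref{eq:ols} yields the exact identity
\begin{equation}\label{eq:exact}
\Phi_N(\beta)-\Phi_N(\beta')=H_N^{-1}\,\E_N[G(u,v)]\,(\beta-\beta'),
\end{equation}
where $G(u,v)=W^\top R(v)D(u)^{-1}W$ and each trip has its own $u$ and $v$.

Every factor of $G$ is bounded and Lipschitz on $U\times U$, so $G$ is too. Both $u$ and $v$ are within $\norm{x_\beta-x_0}+\norm{x_{\beta'}-x_0}$ of $x_0$, and the flow is Lipschitz in $\beta$. Thus there is a constant $C'>0$ such that, for every trip,
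\[
\norm{G(u,v)-G(x_0,x_0)}\le C'\bigl(\norm{\beta-\beta_0}+\norm{\beta'-\beta_0}\bigr).
\]
Inserting this in \eqref{eq:exact} proves \eqref{eq:key} with $C=\kappa C'$ and $\delta_N=\kappa\norm{\E_N[G(x_0,x_0)]}$.

Both $G(x_0,x_0)$ and $g_0$ are bounded, and both are linear in $y-x_0$ with coefficients determined by $(Z,b)$. By Assumption~\ref{as}(b), they have mean zero. Their sample averages therefore tend to zero almost surely and are $O_p(N^{-1/2})$, and the same follows for $\delta_N$ and $\Delta_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RV}]
Suppose $RV(\beta)\le RV(\beta_0)$. The latter is finite, so $x_\beta$ exists almost surely, and conditioning on $(Z,b)$ gives
\[
RV(\beta)=RV(\beta_0)+\E\norm{x_\beta-x_0}^2 .
\]
Hence $x_\beta=x_0$ almost surely. Subtracting \eqref{eq:foc} at the two parameters gives $W(\beta-\beta_0)=0$, so $H(\beta-\beta_0)=0$ and $\beta=\beta_0$. Thus $RV(\beta)>RV(\beta_0)$ for all $\beta\ne\beta_0$.

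Next, $\norm{y-\hat x(c,b)}^2$ is lower semicontinuous in $c$. Indeed, suppose $c_k\to c$ and $\norm{y-\hat x(c_k,b)}^2\le a<\infty$. A subsequence of these flows converges to a feasible $x$ with $\norm{y-x}^2\le a$. Passing to the limit in the inequalities that express their optimality shows that $x=\hat x(c,b)$.

It follows that $\ell_{\beta,\rho}=\min_{\norm{\beta'-\beta}\le\rho}\ell_{\beta'}$ is lower semicontinuous in $Z$, hence measurable, and that it increases to $\ell_\beta$ as $\rho\downarrow0$. By monotone convergence, each $\beta\ne\beta_0$ has a radius $\rho>0$ with $\E[\ell_{\beta,\rho}]>RV(\beta_0)$. Finitely many of these open balls, with centers $\beta_j$ and radii $\rho_j$ for $j=1,\dots,J$, cover the compact set $\Theta\setminus\operatorname{int}B$. By the strong law for nonnegative variables, which allows infinite means, almost surely
\[
\inf_{\beta\in\Theta\setminus B}RV_N(\beta)\ \ge\ \min_j\E_N[\ell_{\beta_j,\rho_j}]
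\ \longrightarrow\ \min_j\E[\ell_{\beta_j,\rho_j}]\ >\ RV(\beta_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Part 1.} Take $B\subset\Ball$ centered at $\beta_0$ with radius $r\le1/(8C)$. Eventually $\delta_N\le1/4$ and $\norm{\Delta_N}\le r/2$. By Lemma~\ref{lem:map}, $\Phi_N$ then has Lipschitz constant at most $1/2$ on $B$, and for $\beta\in B$,
\begin{equation}\label{eq:self}
\norm{\Phi_N(\beta)-\beta_0}\le\tfrac12\norm{\beta-\beta_0}+\norm{\Delta_N}\le r .
\end{equation}
So $\Phi_N$ is a contraction of $B$ into itself, and by Banach's theorem it has exactly one fixed point $\beta^*$ there. Setting $\beta=\beta^*$ in \eqref{eq:self} gives $\norm{\beta^*-\beta_0}\le2\norm{\Delta_N}\to0$. Since $\ell_\beta$ is Lipschitz on $B$ and $RV_N(\beta_0)\to RV(\beta_0)$, we get $RV_N(\beta^*)\to RV(\beta_0)$ almost surely. By Lemma~\ref{lem:RV}, eventually $RV_N$ is strictly smaller at $\beta^*$ than at any point of $\Theta\setminus B$. Hence $\beta^*$ is the unique solution of \eqref{eq:est}.

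\emph{Part 2.} From $\beta\in B$, the full step stays in $B$. It is accepted, because
\[
\norm{\Phi_N(\beta)-\Phi_N(\Phi_N(\beta))}\le\tfrac12\norm{\beta-\Phi_N(\beta)} .
\]
Thus $\beta_{(t+1)}=\Phi_N(\beta_{(t)})$ for all $t$, and the iterates converge to $\tilde\beta$. Now apply \eqref{eq:key} to $\beta_{(t)}$ and $\tilde\beta$, and use $\norm{\beta_{(t)}-\beta_0}\le\norm{\beta_{(t)}-\tilde\beta}+2\norm{\Delta_N}$. This gives the stated bound with $\epsilon_N=\delta_N+4C\norm{\Delta_N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
By part~1 of Theorem~\ref{thm:conv}, eventually $\norm{\tilde\beta-\beta_0}\le2\norm{\Delta_N}$, so $\tilde\beta\to\beta_0$ almost surely. By Lemma~\ref{lem:map}, eventually
\[
\norm{\tilde\beta-\beta_0-\Delta_N}=\norm{\Phi_N(\tilde\beta)-\Phi_N(\beta_0)}
\le2\bigl(\delta_N+2C\norm{\Delta_N}\bigr)\norm{\Delta_N},
\]
and the right side is $O_p(N^{-1})$. The score $g_0$ is bounded with mean zero, so the central limit theorem gives $\sqrt N\,\E_N[g_0]\overset{D}{\to}\mathcal N(0,S)$. As $H_N\to H$, Slutsky's lemma shows that $\sqrt N\Delta_N$, and hence $\sqrt N(\tilde\beta-\beta_0)$, converges in distribution to $\mathcal N(0,H^{-1}SH^{-1})$.

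Finally, $\tilde\beta\in\Ball$ eventually, and then $\tilde H=H_N\to H$. By Lemma~\ref{lem:flow}, $g_\beta g_\beta^\top$ is Lipschitz on $\Ball$, so $\tilde S=\E_N[g_0g_0^\top]+O(\norm{\tilde\beta-\beta_0})\to S$ almost surely.
\end{proof}

\end{document}
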